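# Zeros in the replica number of even Ising $p$-spin glasses with $p\ge4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complex zeros of $n\mapsto\mathbb EZ^n$ for zero-field Ising spin glasses whose Hamiltonian is a finite mixture of even $p$-spin interactions with $p\ge4$. Suppose that replica symmetry is broken, possibly fully, and let $m$ be the mass of the Parisi measure at the origin. We prove that, for $1\le k\le cN$, the $k$th zero lies at distance of order $\sqrt{k/N}$ from a real point converging to $m$. When the Parisi measure is a strictly stable one-step solution, we determine $\mathbb EZ^n$, including its prefactor, in the complex window of width $N^{-1/2}$ around $m$. The rescaled zeros then converge to those of the complementary error function. Thus the formula for the zeros found by Ogure and Kabashima in the random energy model holds in the pure even $p$-spin models, $p\ge4$, at every temperature strictly between the static and Gardner transitions.

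## 1. Introduction

The replica method studies a disordered system of size $N$ through the moments of its partition function $Z$. One computes
$$\phi(n)=\lim_{N\to\infty}\frac1N\log\mathbb EZ^n \tag{1}$$
at positive integers and continues the result towards $n=0$. The continuation may fail because it is not unique [1], or because $\phi$ has a singularity on the way. For finite $N$ the moment is entire in $n$ and positive on the real axis. As in the theory of Yang and Lee [2], a singularity therefore requires complex zeros to approach that axis.

Ogure and Kabashima [3] located these zeros for a discrete random energy model (REM). Near the point of one-step replica symmetry breaking (1RSB) they lie at distance of order $N^{-1/2}$. They leave the axis at the angle $\pi/4$, with an explicit correction for the $k$th zero, and there is no branch at $3\pi/4$. The calculation uses the independence of the energies. Its authors asked whether full replica symmetry breaking (FRSB) has a similar description. Numerical work on trees [4] had found no relation between the zeros and FRSB.

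For interacting Ising models, $\phi$ is given on $(0,1)$ by a constrained Parisi formula [5, 6]. Pei [7] relates the end of its linear part to the atom of the Parisi measure at zero. Aronow and Lopatto [8] give finite-size bounds on the real moments of the Sherrington–Kirkpatrick (SK) model. These results do not locate the nearest zeros of the $p$-spin model, which depend on variations of order one in $\log\mathbb EZ^n$. The zeros of a single sample in complex temperature, studied for instance in [9], are different objects.

Our purpose is to establish the picture of [3] for Ising models with even interactions of order $p\ge4$ and no external field. Section 2 shows how real moments control the number of zeros, and treats a simple example. Section 3 contains the two results. Theorem 1 gives the distance of the $k$th zero, up to constant factors, whenever replica symmetry is broken. It covers the FRSB phase predicted by Gardner [10] and established by Zhou [11]. Theorem 2 gives the limiting positions of the zeros when the solution is 1RSB and strictly stable. Section 4 summarizes the results and their limits.

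We replace the independence of the energies by convexity. After one replica is planted, the moment becomes a log-concave integral, and so does a sum over clusters in the spirit of Monasson [12]. Log-concavity of this kind is also used in [13, 14]. It bounds the fluctuations of $\log Z$ from above. For the lower bound we use Ehrhard's inequality, which was applied to convex functions in [15] and underlies the variance bound in [8]. Applied to the whole system, it gives a bound that degenerates at the transition. We apply it to one cluster at a time, after locating the clusters with only part of the disorder.

Throughout, $c$ and $C$ are positive constants independent of $N$, and $N$ is large.

## 2. Complex zeros and real moments

### 2.1. Counting zeros from the real axis

**Lemma 1.** *Let $M_N(z)$ be moment generating functions of real random variables, finite on $\mathbb C$. Suppose that there are $K,c_1,C_1,\delta>0$ such that, for $0\le x\le2\delta$,*
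$$-K\sqrt N\,x\le\log M_N(-x)\le0,\qquad c_1Nx^2\le\log M_N(x)\le K\sqrt N\,x+C_1Nx^2. \tag{2}$$
*Then, for $CN^{-1/2}\le\varrho\le\delta$, the number of zeros in $|z|\le\varrho$ is between $cN\varrho^2$ and $CN\varrho^2$. For fixed $\epsilon>0$, the fraction of them with $\operatorname{Re}z\le-\epsilon\varrho$ tends to zero as $N\varrho^2\to\infty$.*

*Proof.* We have $M_N(0)=1$ and $|M_N(z)|\le M_N(\operatorname{Re}z)$. Jensen's formula therefore bounds the number of zeros by $\log M_N(2\varrho)/\log2$. This is the upper bound.

Take any sequence with $N\varrho^2\to\infty$. The functions $u_N(z)=(N\varrho^2)^{-1}\log|M_N(\varrho z)|$ are subharmonic and uniformly bounded above on $|z|<2$, and vanish at $0$. By [16, Theorem 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u\ge\limsup u_N$. The Riesz measures, which are the rescaled counting measures of the zeros, converge weakly.

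By (2), $u\le0$ on the left half-disc and $u(-1)\ge0$. The maximum principle gives $u=0$ on that half-disc, so its compact subsets carry $o(N\varrho^2)$ zeros. Since $u(1/2)\ge c_1/4$, the function $u$ cannot be harmonic in the unit disc. Its Riesz measure thus has positive mass there. As the sequence was arbitrary, the remaining claims follow. ∎

### 2.2. Simple example

Let $\Phi$ be the standard Gaussian distribution function, extended to $\mathbb C$ by $\Phi(z)=\frac12\operatorname{erfc}(-z/\sqrt2)$. For a standard Gaussian $X$,
$$\mathbb E[e^{zX};X>0]=e^{z^2/2}\Phi(z). \tag{3}$$
The zeros of $\Phi$ are simple and form conjugate pairs $z_k,\bar z_k$ in the right half-plane. The first is $z_1\approx1.916+2.816\,\mathrm i$, and as $k\to\infty$ [17],
$$z_k=\sqrt{4\pi k}\,\Big(1-\frac1{16k}\Big)\exp\Big[\mathrm i\Big(\frac\pi4+\frac{\log(8\pi^2k)}{8\pi k}\Big)+O\Big(\frac{\log^2k}{k^2}\Big)\Big]. \tag{4}$$
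Up to a scale factor, (4) is the expression obtained in [3], including both corrections in $k$.

### 2.3. Remarks on Gaussian measures

We use two standard facts.

**(G1)** Let $Q$ have a log-concave density with respect to the standard Gaussian measure on $\mathbb R^d$. Then [18]
$$\operatorname{Var}_QV\le\mathbb E_Q|\nabla V|^2,\qquad \mathbb E_P\log\frac{dP}{dQ}\le\frac12\,\mathbb E_P\Big|\nabla\log\frac{dP}{dQ}\Big|^2$$
for Lipschitz $V$ and probability measures $P$ with a smooth positive density. If $V$ is $L$-Lipschitz, then $Q(|V-\mathbb E_QV|>x)\le2e^{-x^2/2L^2}$.

**(G2)** If a Gaussian vector has nonnegative covariances, then increasing functions of it are nonnegatively correlated (Pitt [19]).

We also need a bound in the direction opposite to (G1).

**Lemma 2.** *Let $g$ be a standard Gaussian vector and $V$ a convex Lipschitz function. Suppose that $V(g+\ell e)\ge V(g)+a\ell$ for all $g$ and $\ell\ge0$, where $|e|=1$ and $a>0$. Then, for $n\ge0$ and every interval $J$,*
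$$\mathbb E[e^{nV};V\in J]\le\frac{|J|}{a\sqrt{2\pi}}\,\mathbb Ee^{nV}.$$

*Proof.* By Ehrhard's inequality [20], $y\mapsto\Phi^{-1}(\mathbb P(V\le y))$ is concave. Its inverse $h$ is convex, and $V$ has the law of $h(X)$ with $X$ standard Gaussian.

We have $\{V\le y+a\ell\}\subset\{V\le y\}+\ell e$. Among sets of given Gaussian measure, a half-space gains most under a translation, by the Neyman–Pearson lemma. Hence $h^{-1}(y+a\ell)\le h^{-1}(y)+\ell$, and $h^{-1}(J)$ has length at most $|J|/a$.

Under the weight $e^{nV}$, the density of $X$ is $w(x)\propto e^{nh(x)-x^2/2}$. For each $x$, convexity gives a number $\lambda$ with $w(x+y)\ge w(x)e^{\lambda y-y^2/2}$ for all $y$. Integrating over $y$ yields $w(x)\le(2\pi)^{-1/2}$. ∎

## 3. Complex zeros for the Ising $p$-spin glass

### 3.1. Model definition and an exact expression of the moment

For $\sigma,\tau\in\{-1,1\}^N$ let $R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. Let $H$ be the centered Gaussian field with
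$$\mathbb EH(\sigma)H(\tau)=N\xi(R(\sigma,\tau)),\qquad \xi(x)=\sum_{p\ge4,\ p\text{ even}}\beta_p^2x^p, \tag{5}$$
where the sum is finite and nonzero. Put $Z=\sum_\sigma e^{H(\sigma)}$, $F=\log Z$ and $\theta(x)=x\xi'(x)-\xi(x)$. The Gibbs measure is denoted by $G$.

For a bounded function $\zeta\ge0$ on $[0,1]$, define
$$\partial_s\Psi=-\tfrac12\xi''(s)\big(\Psi_{yy}+\zeta(s)\Psi_y^2\big),\quad\Psi(1,y)=\log2\cosh y,\qquad \mathcal P(\zeta)=\Psi(0,0)-\tfrac12\int_0^1\zeta\,d\theta .$$
Let $dX_s=\xi''\zeta\Psi_y\,ds+\sqrt{\xi''}\,dW_s$ with $X_0=0$, and put $\Gamma(s)=\mathbb E\Psi_y(s,X_s)^2$. Then $\Gamma'=\xi''\,\mathbb E\Psi_{yy}^2$, and the first variation of $\mathcal P$ is
$$\delta\mathcal P=\tfrac12\int_0^1\xi''(s)(\Gamma(s)-s)\,\delta\zeta(s)\,ds. \tag{6}$$

We identify probability measures on $[0,1]$ with their distribution functions. On these, $\mathcal P$ is convex and has a unique minimizer $\mu$, whose support contains $0$ [22]. Moreover $N^{-1}\mathbb EF\to f:=\mathcal P(\mu)$ [21]. From now on $\Psi$ and $\Gamma$ refer to $\mu$. One has $|\Psi_y|\le1$ and $0<\Psi_{yy}\le1$. Optimality says [22, 23] that
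$$D(u):=\int_0^u\xi''(s)(s-\Gamma(s))\,ds\ge0,\qquad D=0\ \text{on}\ \operatorname{supp}\mu .$$

**We assume that $\mu\ne\delta_0$, and put $m=\mu(\{0\})$.** For $0<n<1$, the limit (1) is $n$ times the minimum of $\mathcal P$ over measures with mass at least $n$ at $0$, and $\mathbb EZ^n\le e^{N\phi(n)}$ [5, 6]. By uniqueness of $\mu$,
$$\mathbb EZ^n\le e^{Nnf}\quad(0\le n\le m),\qquad \phi(n)>nf\quad(m<n<1). \tag{7}$$

**Lemma 3.** *There is $b\in(\frac12,1)$ such that $D>0$ on $(0,b]$. In particular $0<m<1$.*

*Proof.* Since $\Gamma\le\xi'$ and $\xi''(0)=0$, we have $D>0$ just to the right of $0$. So $0$ is an atom of $\mu$. Suppose that $D$ has a first positive zero $u\le\frac12$. Then $\zeta=m$ on $[0,u)$, $\Gamma(u)=u$ and $\Gamma'(u)\le1$.

The process $M_s=\Psi_y(s,X_s)$ is a martingale. Itô's formula and $\zeta\ge m$ give
$$\Psi_{yy}(s,X_s)=\mathbb E\Big[1-M_1^2+\int_s^1\zeta\,d[M]\;\Big|\;X_s\Big]\ge m(1-M_s^2).$$
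Thus $\Gamma'\ge m^2\xi''(1-\Gamma)^2$, which integrates to $m^2\xi'(u)\le u/(1-u)\le1$.

The variable $X_u/\sqrt{\xi'(u)}$ has the even density $w(x)\propto\exp[m\Psi(u,\sqrt{\xi'(u)}\,x)-x^2/2]$. Hence $w'/w\le1-x$. Let $h(x)=x+x^2/2$ on $[0,1]$ and $h(x)=2x-\frac12$ for $x\ge1$. The quantity $h'-1-(1-x)h-h^2/3$ equals $x^2/6+x^3/6-x^4/12$ on the first interval and $\frac14-\frac12(x-1)+\frac23(x-1)^2$ on the second. It is positive for $x>0$.

The function $\varphi(x)=\Psi_y(u,\sqrt{\xi'(u)}\,x)$ is odd. Expanding $\int_0^\infty(\varphi'-\varphi/h)^2w\ge0$ and integrating by parts, we get
$$\int_0^\infty\varphi'^2w\ge\int_0^\infty\frac{h'-1-hw'/w}{h^2}\,\varphi^2w>\frac13\int_0^\infty\varphi^2w .$$
That is, $\xi'(u)\,\mathbb E\Psi_{yy}^2>u/3$. Since $u\xi''(u)\ge3\xi'(u)$, this gives $\Gamma'(u)>1$, a contradiction. ∎

Fix $r\in(0,2b-1)$ such that $\xi(x)\le x^2/4$ for $|x|\le r$. Let $B(\sigma)=\{\tau:R(\sigma,\tau)>b\}$. The triangle inequality for the Hamming distance gives
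$$\tau,\tau'\in B(\sigma)\ \Longrightarrow\ R(\tau,\tau')>r. \tag{8}$$

Let $\sigma^0=(1,\dots,1)$, write $Z_S=\sum_{\tau\in S}e^{H(\tau)}$, and abbreviate $Z_B=Z_{B(\sigma^0)}$. The law of $H$ is invariant under flipping any set of spins. This gauge symmetry gives, for all $n\in\mathbb C$,
$$\mathbb EZ^n=2^N\,\mathbb E\big[e^{H(\sigma^0)}Z^{n-1}\big],\qquad Y(n):=\mathbb E\sum_\sigma e^{H(\sigma)}Z_{B(\sigma)}^{\,n-1}=2^N\,\mathbb E\big[e^{H(\sigma^0)}Z_B^{\,n-1}\big]. \tag{9}$$
One may think of $Y(n)$ as the expected sum of the $n$th powers of the cluster partition functions.

For real $n\le1$, let $P_n$ and $Q_n$ be the laws of the disorder reweighted by the two integrands on the right. With $U=\log(Z/Z_B)\ge0$,
$$\frac{dP_n}{dQ_n}=\frac{Y(n)}{\mathbb EZ^n}\,e^{-(1-n)U}. \tag{10}$$
For gauge-invariant quantities, $P_n$ amounts to weighting the disorder by $Z^n$ and sampling $\sigma^0$ from $G$.

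Write $H(\sigma)=a(\sigma)\cdot g$ with $g$ a standard Gaussian vector. Every $\log Z_S$ is convex and $\sqrt{N\xi(1)}$-Lipschitz in $g$. Hence **(G1) applies to both $P_n$ and $Q_n$.** In particular,
$$\operatorname{Var}_{P_n}F\le N\xi(1)\qquad(n\le1). \tag{11}$$

We write $\nu^*$ for the average over $P_n$ and independent samples $\sigma^1,\sigma^2,\dots$ from $G$. We write $\nu$ for the average over $Q_n$ and independent samples from $G$ conditioned on $B(\sigma^0)$. Let $R_{ij}=R(\sigma^i,\sigma^j)$.

### 3.2. Analytical results

**Theorem 1.** *Let $\xi$ be as in (5) and $\mu\ne\delta_0$. There are real numbers $m_N\to m$ such that the following hold for large $N$.*

*(a) $\mathbb EZ^n$ has no zero with $\operatorname{Re}n\le1$ and $|\operatorname{Im}n|<\sqrt{2/(N\xi(1))}$.*

*(b) List the zeros $n_1,n_2,\dots$ with multiplicity, in order of distance from $m_N$. Then*
$$c\sqrt{k/N}\le|n_k-m_N|\le C\sqrt{k/N}\qquad(1\le k\le cN).$$

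*(c) Fix $\epsilon>0$. Among the zeros with $|n-m_N|\le\varrho$, where $\varrho\le c$, the fraction with $\operatorname{Re}n\le m_N-\epsilon\varrho$ tends to zero as $N\varrho^2\to\infty$.*

We call the model *strictly 1RSB* if
$$\mu=m\delta_0+(1-m)\delta_q,\qquad D>0\ \text{on}\ (0,1]\setminus\{q\},\qquad\Gamma'(q)<1 .$$
For $\xi=\beta^2x^p$, Zhou [11, Theorem 1.1, Propositions 3.2–3.3 and (3.22)] proves that there are $\beta_1^p<\beta_2^p$ such that this holds for $\beta_1^p<\beta<\beta_2^p$, while the model is FRSB for $\beta>\beta_2^p$. Theorem 1 applies for every $\beta>\beta_1^p$.

Suppose that the model is strictly 1RSB. Let $[\cdot]_{n,v}$ denote the average over $y\sim N(0,v)$ reweighted by $\cosh^ny$. For $n$ near $m$, define $q_n$ near $q$ by
$$q_n=[\tanh^2y]_{n,v_n},\qquad v_n=\xi'(q_n),$$
and put $\hat q_n=[\tanh^4y]_{n,v_n}$. The de Almeida–Thouless eigenvalues and their multiplicities [24] are
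$$\begin{aligned}
\lambda_1&=\lambda_3-2(1-n)(q_n-\hat q_n)-\tfrac12n(1-n)(\hat q_n-q_n^2),& d_1&=1,\\
\lambda_2&=\lambda_3-(2-n)(q_n-\hat q_n),& d_2&=n-1,\\
\lambda_3&=1-2q_n+\hat q_n,& d_3&=\tfrac12n(n-3).
\end{aligned}$$
At $n=m$ we have $\xi''(q)\lambda_j\le\xi''(q)\lambda_3=\Gamma'(q)<1$. Gaussian integration by parts gives $\partial_v[\tanh^2y]_{n,v}=\lambda_1$, so $q_n$ exists and is analytic by the implicit function theorem. Also $dq_n/dn>0$, because $\tanh^2y$ and $\log\cosh y$ both increase with $|y|$.

The replica symmetric expression is
$$\phi_{\rm RS}(n)=n\,\mathcal P\big(n\delta_0+(1-n)\delta_{q_n}\big)=\log\mathbb E(2\cosh\sqrt{v_n}X)^n+\tfrac n2\big[\xi(1)-v_n+(1-n)\theta(q_n)\big], \tag{12}$$
with $X$ standard Gaussian. Convexity of $\mathcal P$ and (6) give $\phi_{\rm RS}(n)/n\ge f+\frac12(1-n)D(q_n)$, with equality at $n=m$. Since $D''(q)>0$, it follows that
$$\phi_{\rm RS}(n)=nf+\tfrac12\Lambda(n-m)^2+O(|n-m|^3),\qquad\Lambda:=\phi_{\rm RS}''(m)>0. \tag{13}$$

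**Theorem 2.** *Let $\xi$ be as in (5) and suppose that the model is strictly 1RSB. Put $n=m+z/\sqrt{\Lambda N}$. Then, locally uniformly in $z\in\mathbb C$,*
$$e^{-Nnf}\,\mathbb EZ^n\longrightarrow2^{m-1}A\,e^{z^2/2}\,\Phi(z),\qquad A=\prod_{j=1}^3\big(1-\xi''(q)\lambda_j\big)^{-d_j/2}\Big|_{n=m}. \tag{14}$$
*Consequently, for each fixed $k$, the $k$th zero from $m$ in the upper half-plane is simple for large $N$ and equals*
$$m+\frac{z_k}{\sqrt{\Lambda N}}+o(N^{-1/2}).$$

### 3.3. Small and forbidden overlaps

Since $H(-\sigma)=H(\sigma)$, we can write $Z=2Z_B+Z_0+Z_1$. Here $Z_0$ is the sum over $|R(\sigma^0,\tau)|<r$, and $Z_1$ is the sum over $r\le|R(\sigma^0,\tau)|\le b$. We call the latter overlaps *forbidden*.

**Lemma 4.** *Let $0<n<1$. Under either $P_n$ or $Q_n$, the variable $Z_0$ is stochastically dominated by $ZT$, where $Z$ has its original law and $\mathbb E[T\mid Z]\le\sqrt2$.*

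*Proof.* The weight $e^{H(\sigma^0)}$ shifts each $H(\tau)$ by $N\xi(R(\sigma^0,\tau))$. The remaining weight is a decreasing function of the energies, whereas $Z_0$ is increasing. Since $\xi\ge0$, (G2) shows that removing that weight increases $Z_0$ stochastically. What remains is $ZT$, with $T=\sum_\tau G(\tau)e^{N\xi(R)}1_{\{|R|<r\}}$ and $R=R(\sigma^0,\tau)$. By gauge symmetry we may take $\sigma^0$ uniform and independent of $H$. Then $\mathbb E[T\mid H]\le\mathbb Ee^{NR^2/4}\le\sqrt2$. ∎

We next recall the Guerra–Talagrand two-replica bound [21], with a fractional outer moment as in [5]. For later use we allow the covariance function
$$\xi_t(x)=t\xi(x)+(1-t)vx,\qquad0\le t\le1,\quad v\ge0. \tag{15}$$
Define $\mathcal P_{t,n}$ like $\mathcal P$, using $\xi_t$ and replacing $\Psi(0,0)$ by $n^{-1}\log\mathbb Ee^{n\Psi(0,\sqrt{(1-t)v}X)}$. Formula (6) holds for $\xi_t$, with $X_0$ drawn from the corresponding reweighted Gaussian law.

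For $u\in[0,1]$, let $\hat\zeta$ equal $\zeta/2$ on $[0,u)$ and $\zeta$ on $[u,1]$. If $0<n<1$ and $\hat\zeta$ is nondecreasing with values in $[n/2,1]$, then
$$\nu^*(R_{01}=u)\,\mathbb EZ^n\le\mathbb E\Big(\sum_{R(\sigma,\tau)=u}e^{H(\sigma)+H(\tau)}\Big)^{n/2}\le e^{Nn\mathcal P_{t,n}(\zeta)}. \tag{16}$$
The first inequality is $x\le x^{n/2}$ for the Gibbs probability $x$ of $\{R=u\}$.

For the second, it suffices to treat $\zeta$ constant between points $0=s_0<\dots<s_k=1$ that include $u$. Guerra's interpolation compares $H(\sigma)+H(\tau)$ with independent layers of local fields. Layer $0$ has variance $\xi_t'(0)$ and exponent $a_0=n/2$. Layer $l\ge1$ has variance $\xi_t'(s_l)-\xi_t'(s_{l-1})$ and exponent $a_l=\hat\zeta(s_{l-1})$. The two replicas share layer $l$ if $s_l\le u$, and have independent copies otherwise.

By convexity of $\xi_t$, the covariance of $H(\sigma)+H(\tau)$ minus that of layers $0,\dots,l$ is at least $-\vartheta_l$, where $\vartheta_l=2Nt[\theta(s_l)+\theta(s_l\wedge u)]$. Equality holds on the diagonal for $l=k$. So the derivative of the interpolating free energy is at most $-\frac12\sum_{l\ge1}a_l(\vartheta_l-\vartheta_{l-1})=-Nt\int\zeta\,d\theta$. Dropping the constraint $R=u$ at the decoupled end gives (16).

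**Lemma 5.** *There are $c_0>0$ and $0<\delta<\frac12\min(m,1-m)$ such that $\nu^*(r\le|R_{01}|\le b)\le e^{-c_0N}$ for $|n-m|\le\delta$.*

*Proof.* Take $t=1$ and add $\eta1_{[0,u)}$ to the distribution function of $\mu$. By (6), the derivative of $\mathcal P$ at $\eta=0$ is $-D(u)/2$. By Lemma 3, some fixed $\eta\in(0,m)$ gives $\mathcal P\le f-c$ for all $u\in[r,b]$. This choice is allowed in (16) when $n\le m+\eta$. Now use $\mathbb EZ^n\ge e^{n\mathbb EF}=e^{Nnf-o(N)}$ and sum over the at most $N+1$ values of $u$. Negative overlaps follow by symmetry. ∎

### 3.4. Number of zeros

The main step is to show that the variance in (11) reaches its maximal order as soon as the mean has moved by a large multiple of $\sqrt N$.

**Proposition 6.** *There is $K>0$ such that, for $|n-m|\le\delta$,*
$$\mathbb E_{P_n}F\ge\mathbb EF+K\sqrt N\quad\Longrightarrow\quad\operatorname{Var}_{P_n}F\ge cN .$$

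*Proof.* Let $K=4L$, with $L$ a large constant.

*Step 1: one cluster and its mirror image dominate.* By (11) and Lemmas 4 and 5, with $P_n$-probability at least $1-C/L^2-o(1)$,
$$F\ge\mathbb EF+3L\sqrt N,\qquad\log Z_0\le\mathbb EF+L\sqrt N,\qquad Z_1\le e^{-c_0N/2}Z .$$
Hence $S=\log[Z_B/(Z_0+Z_1)]$ satisfies $P_n(S\ge L\sqrt N)\ge\frac34$.

*Step 2: $Y(n)\le6\,\mathbb EZ^n$.* On $\{S>0\}$ we have $Z\le3Z_B$. So (10) and Step 1 give
$$Q_n(S>0)\le\frac{3\,\mathbb EZ^n}{Y(n)}\le4\,Q_n(S\ge L\sqrt N). \tag{17}$$
Apply the Poincaré inequality in (G1) to $\min(1,S_+/(L\sqrt N))$. This gives
$$Q_n(S\le0)\,Q_n(S\ge L\sqrt N)\le4\xi(1)L^{-2}\,Q_n(S>0).$$
Thus $Q_n(S\le0)\le16\xi(1)/L^2\le\frac12$, and the first inequality in (17) proves the claim.

*Step 3: locating the clusters with part of the disorder.* Put $\eta=mc_0/20$ and $M=\lceil e^{3\eta N}\rceil$. Write $H=H'+H''$, where the two fields are independent with covariances $(1-\epsilon)N\xi$ and $\epsilon N\xi$. Sample $M$ independent configurations, called anchors, from the Gibbs measure $G'$ of $H'$. Let $\tilde P$ be the joint law of the fields and anchors, reweighted by $Z^n$. Let $\mathcal G$ be the event that

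1. $\max|H''|\le\eta N$;
2. no two anchors have a forbidden overlap;
3. for each anchor, the configurations at forbidden overlap from it have $G$-mass at most $e^{-c_0N/2}$.

Under the original law, the first condition fails with probability at most $2^{N+1}\exp(-\eta^2N/(2\epsilon\xi(1)))$. By Cauchy–Schwarz, we can fix $\epsilon$ so that it fails with $\tilde P$-probability at most $e^{-4\eta N}$. When it holds, $e^{-2\eta N}\le G'/G\le e^{2\eta N}$. Lemma 5 and Markov's inequality then give
$$\tilde P(\mathcal G^c)\le e^{-4\eta N}+M^2e^{4\eta N-c_0N}+Me^{2\eta N-c_0N/2}\le1/M .$$

Using only the anchors, select a maximal subfamily $\rho_1,\rho_2,\dots$ with pairwise overlaps $|R|<r$. By (8), the balls $B_j=B(\rho_j)$ are disjoint. We claim that
$$\tilde P\Big(\max_jG(B_j)\ge\tfrac14\Big)\ge\tfrac34-o(1),\qquad\mathbb E\sum_jZ_{B_j}^{\,n}\le14\,\mathbb EZ^n. \tag{18}$$
Both claims use the following consequence of (8) and condition 3. On $\mathcal G$, if $\rho$ or $-\rho$ is an anchor and $R(\sigma,\rho)>b$, then
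$$G(B(\sigma))\le G(B(\rho))+e^{-c_0N/2}. \tag{19}$$

By Step 1, with probability at least $\frac34$ some ball $B(\sigma)$ has $G$-mass at least $\frac13$. Under condition 1 its $G'$-mass is at least $e^{-2\eta N}/3$, so it contains an anchor $\rho$ except with probability $o(1)$. By maximality and condition 2, $|R(\rho,\rho_j)|>b$ for some $j$. Two applications of (19), and the symmetry of $G$, prove the first claim.

For the second, the balls with $G(B_j)<M^{-1/n}$ contribute at most $Z^n$ in total. For the others, $G(B_j)\ge M^{-1/n}\ge e^{-c_0N/2}$. On $\mathcal G$, (19) then gives $Z_{B(\sigma)}\le2Z_{B_j}$ for $\sigma\in B_j$, so
$$Z_{B_j}^{\,n}\le2\sum_{\sigma\in B_j}e^{H(\sigma)}Z_{B(\sigma)}^{\,n-1}.$$
Off $\mathcal G$ the whole sum is at most $MZ^n$. Since the balls are disjoint, the expectation is at most $2Y(n)+2\,\mathbb EZ^n$. Step 2 completes the proof of (18).

*Step 4: each cluster fluctuates.* Under the original law, condition on $H'$ and the anchors. The balls are then fixed, and $\log Z_{B_j}$ is a convex function of the independent Gaussian vector $g''$, where $H''=\sqrt\epsilon\,a(\cdot)\cdot g''$. A unit shift of $g''$ in the direction of $a(\rho_j)$ raises every energy in $B_j$ by at least $\xi(b)\sqrt{\epsilon N/\xi(1)}$. So Lemma 2 applies with $a=c\sqrt N$.

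If $G(B_j)\ge\frac14$, then $Z^n\le4Z_{B_j}^{\,n}$ and $0\le F-\log Z_{B_j}\le\log4$. Summing Lemma 2 over $j$ and using (18), we obtain for every interval $J$
$$P_n(F\in J)\le\tfrac14+o(1)+C\,\frac{|J|+\log4}{\sqrt N}.$$
Thus every interval of length $c\sqrt N$ has probability at most $\frac12$, which proves the proposition. ∎

*Proof of Theorem 1.* For $x\le1$ and real $y$, (11) gives
$$\frac{|\mathbb EZ^{x+\mathrm iy}|}{\mathbb EZ^x}\ge\mathbb E_{P_x}\cos\big(y(F-\mathbb E_{P_x}F)\big)\ge1-\tfrac12N\xi(1)y^2 .$$
This proves (a).

Let $\psi_N(n)=\log\mathbb EZ^n-n\mathbb EF$. Then $\psi_N'=\mathbb E_{P_n}F-\mathbb EF$ and $\psi_N''=\operatorname{Var}_{P_n}F$. Define $m_N>0$ by $\psi_N'(m_N)=K\sqrt N$. By the second part of (7), $m_N$ exists and $\limsup m_N\le m$. If $m_N\le m-\epsilon$ along a subsequence, with $0<\epsilon\le\delta$, then Proposition 6 gives $\psi_N(m)\ge cN\epsilon^2/2$. The first part of (7) gives $\psi_N(m)=o(N)$. Hence $m_N\to m$.

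We now have $0\le\psi_N'\le K\sqrt N$ on $[0,m_N]$, and $cN\le\psi_N''\le N\xi(1)$ on $[m_N,m+\delta]$. Therefore $M_N(z)=\mathbb E_{P_{m_N}}e^{z(F-\mathbb EF)}$ satisfies (2), with a smaller $\delta$. Lemma 1 proves (c), and together with (a) it proves (b). ∎

### 3.5. Locus of zeros

We now assume that the model is strictly 1RSB. We first show that the cluster moment follows the replica symmetric formula on both sides of $m$.

**Proposition 7.** *For every real sequence $n\to m$, we have $e^{-N\phi_{\rm RS}(n)}Y(n)\to A$.*

*Proof.* We use the covariance (15) with $v=v_n$, and define $Z,Y,U,P_n,Q_n,\nu^*,\nu$ for this field. Equations (9) and (10) remain valid, and (G1) still applies. Let $\phi_t(n)$ be (12) with its last term multiplied by $t$. At $t=0$ the sites are independent and $\mathbb EZ^n=e^{N\phi_0(n)}$.

Call a quantity *negligible* if, for some $c,\delta'>0$, it is at most $e^{-cN}$ uniformly in $t\in[0,1]$ and $|n-m|\le\delta'$.

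We need a differentiation formula. Let $\alpha$ denote an unordered pair of distinct replica labels, and put
$$\sum\nolimits^{(n)}_\alpha u_\alpha=\sum_{0\le i<j<k}u_{ij}+(n-k)\sum_{0\le i<k}u_{ik}+\binom{n-k}2u_{k,k+1}.$$
Suppose that a gauge-invariant covariance varies with derivative $\dot C$, whose diagonal value is $\dot C_0$. For a gauge-invariant function $\varphi(\sigma^0,\dots,\sigma^{k-1})$, Gaussian integration by parts gives
$$\big(Y\nu(\varphi)\big)^{\displaystyle\cdot}=Y\,\nu\Big(\varphi\,\Big[\frac n2\dot C_0+\sum\nolimits^{(n)}_\alpha\dot C_\alpha\Big]\Big). \tag{20}$$
The same holds for $\mathbb EZ^n$ and $\nu^*$.

Let $\Delta(x)=\xi(x)-v_nx+\theta(q_n)$. This function is nonnegative and vanishes only at $q_n$. Taking $\varphi=1$ in (20),
$$\partial_t\big(\log Y-N\phi_t\big)=N\Big[(n-1)\,\nu(\Delta(R_{01}))+\binom{n-1}2\nu(\Delta(R_{12}))\Big], \tag{21}$$
$$\partial_t\big(\log\mathbb EZ^n-N\phi_t\big)=-\tfrac12Nn(1-n)\,\nu^*(\Delta(R_{01})). \tag{22}$$
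By (20), $N^{-1}\log Y$ and $N^{-1}\log\mathbb EZ^n$ are uniformly Lipschitz in $t$ and $v$. They are also uniformly Lipschitz in the exponent near $m$, being bounded and convex in it on $[0,1]$.

*Step 1: exponential order.* Take $n=m$. At $t=1$ we have $\log\mathbb EZ^m\ge m\mathbb EF=N\phi_1(m)-o(N)$. So (22) shows that $\log\mathbb EZ^m=N\phi_t(m)+o(N)$ uniformly in $t$. It also shows that $\int_0^1p_t\,dt\to0$, where
$$p_t=\nu^*(R_{01}\le b)=\mathbb E_{P_m}(1-e^{-U}).$$
We have $|\nabla U|\le C\sqrt N(1-e^{-U})$. The logarithmic Sobolev inequality in (G1), applied to (10), gives
$$0\le\log\frac{Y(m)}{\mathbb EZ^m}\le\mathbb E_{P_m}U+CNp_t .$$
If $p_t\le\frac14$, the median of $U$ is at most $1$, and (G1) gives $\mathbb E_{P_m}U\le C\sqrt N$. Every $t$ is within $o(1)$ of a point where $p_t=o(1)$. Lipschitz continuity therefore yields, uniformly in $t$,
$$\log Y(n),\ \log\mathbb EZ^n=N\big[\phi_t(m)+O(|n-m|)+o(1)\big]. \tag{23}$$

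*Step 2: passing from $P_n$ to $Q_n$.* Let $\bar U=\mathbb E_{Q_n}U$. By (10) and concentration,
$$\mathbb EZ^n/Y(n)=\mathbb E_{Q_n}e^{-(1-n)U}\le e^{-(1-n)\bar U/2}+2e^{-c\bar U^2/N}.$$
By (23), $\bar U/N$ is as small as we wish for $n$ near $m$. Hence $Q_n(U>\eta N)$ is negligible for each $\eta>0$. On the complementary event, $dQ_n/dP_n\le e^{\eta N}$. Consequently, for any random variable $\Xi\ge0$,
$$\mathbb E_{P_n}\Xi\ \text{negligible}\quad\Longrightarrow\quad\mathbb E_{Q_n}\min(1,e^{2U}\Xi)\ \text{negligible}. \tag{24}$$

At $t=0$, the overlap $R_{01}$ is under $\nu^*$ an average of independent signs of mean $q_n>b$. So $\mathbb E_{P_n}(1-e^{-U})$ is exponentially small. By (24) and (10),
$$Y(n)=(1+o(1))\,e^{N\phi_0(n)}\qquad(t=0). \tag{25}$$

*Step 3: the overlaps are close to $q$.* Fix $0<\epsilon<q-b$ and let $J_\epsilon=[r,1]\setminus(q-\epsilon,q+\epsilon)$. We show that $\nu^*(R_{01}\in J_\epsilon)$ is negligible.

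At $t=0$ it is exponentially small by independence. By (20), its logarithm has $t$-derivative $O(N)$. So it remains exponentially small for $t\le t_0$, for some $t_0>0$.

For $t\ge t_0$ we use (16). At $n=m$ one has $m\mathcal P_{t,m}(\mu)=\phi_t(m)$. Since $\xi_t'(q)=v_m$ for all $t$, the analogue of $\Gamma$ is $\Gamma_t(s)=\gamma(\xi_t'(s))$, for a nondecreasing function $\gamma$ independent of $t$. Hence $\Gamma_t\ge\Gamma$ on $[0,q]$ and $\Gamma_t\le\Gamma$ on $[q,1]$.

If $u<q$, lower $\zeta$ by $\eta$ on $[u,q)$. If $u>q$, raise it by $\eta$ on $[q,u)$. Both changes are allowed in (16) for small $\eta$. By (6), the derivative at $\eta=0$ is at most $-tD(u)/2$. Since $D>0$ on $J_\epsilon$, a fixed small $\eta$ lowers the functional by a fixed amount, uniformly in $t\ge t_0$ and $u\in J_\epsilon$. For $n$ near $m$, replace the level $m$ of $\zeta$ by $n$, and use continuity and (23). This proves the assertion.

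Under $\nu$ all overlaps exceed $r$, by (8). Therefore (24) shows that
$$\nu(|R_\alpha-q|\ge\epsilon)\ \text{is negligible for each pair }\alpha. \tag{26}$$

*Step 4: second moments.* We use Talagrand's cavity interpolation [25, Chapter 1]. Take $n$ so close to $m$ that (26) applies and $|q_n-q|\le\epsilon$. The constants below do not depend on $\epsilon$. For $\alpha=\{i,j\}$ put
$$x_\alpha=R_\alpha-q_n,\quad e_\alpha=\sigma^i_N\sigma^j_N,\quad R^-_\alpha=R_\alpha-\frac{e_\alpha}N,\quad y_\alpha=x_\alpha-\frac{e_\alpha-q_n}N .$$
Let $\mathcal M=\nu(x_{01}^2)+\nu(x_{12}^2)+1/N$.

Enlarge the ball to $\{R^->b-1/N\}$, which does not involve the last spin. The added configurations have overlap in $J_\epsilon$ with $\sigma^0$. By Step 3 and (24), this changes averages of bounded functions negligibly. With the enlarged ball, let $\nu_s$ correspond to the covariance
$$sN\xi_t(R)+(1-s)\big[N\xi_t(R^-)+v_ne\big].$$
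With $\kappa=t\xi''(q_n)$, its derivative is $\dot C_\alpha=\kappa e_\alpha y_\alpha+O(y_\alpha^2+1/N)$. This is bounded, so (20) gives $\nu_s(\varphi)\le C\nu_1(\varphi)$ for $\varphi\ge0$. Together with (26),
$$\nu_s\big(|y_\alpha|^3+|y_\alpha|/N+N^{-2}\big)\le C\epsilon\mathcal M. \tag{27}$$

Under $\nu_0$ the variables $e_\alpha$ are independent of the $y_\alpha$ and have mean $q_n$. Their covariance $c(\alpha,\alpha')$ is $1-q_n^2$, $q_n-q_n^2$ or $\hat q_n-q_n^2$, according as the pairs share two, one or no labels.

Fix $\omega\in\{01,12\}$. By symmetry between sites,
$$\nu(x_\alpha x_\omega)=N^{-1}\nu\big((e_\alpha-q_n)(e_\omega-q_n)\big)+\nu\big((e_\alpha-q_n)y_\omega\big).$$
Each $s$-derivative inserts a factor bounded by $C(|y|+1/N)$. By (27), the first term is $c(\alpha,\omega)/N+O(\epsilon\mathcal M)$. The second vanishes at $s=0$, and its derivative there is
$$\kappa\sum\nolimits^{(n)}_{\alpha'}c(\alpha,\alpha')\,\nu_0(y_{\alpha'}y_\omega)+O(\epsilon\mathcal M).$$
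Its second derivative is $O(\epsilon\mathcal M)$, by (27) and Hölder's inequality. For the same reason $\nu_0(y_{\alpha'}y_\omega)=\nu(x_{\alpha'}x_\omega)+O(\epsilon\mathcal M)$. Thus $W(\alpha)=N\nu(x_\alpha x_\omega)$ satisfies
$$W=c(\cdot,\omega)+\kappa\,\mathcal CW+O(\epsilon N\mathcal M),\qquad(\mathcal CW)(\alpha)=\sum\nolimits^{(n)}_{\alpha'}c(\alpha,\alpha')W(\alpha'). \tag{28}$$

The function $W$ is invariant under permutations of the labels that fix $0,1,2$. Such functions form a space of dimension seven. Choose representatives $\alpha\subset\{0,\dots,4\}$ and take $k=5$ in the sum. Then $\mathcal C$ is a $7\times7$ matrix whose entries are polynomials in $n,q_n,\hat q_n$, which we regard for the moment as independent variables.

For integers $n\ge7$, this matrix is the restriction of the symmetric $\binom n2\times\binom n2$ matrix $c$. That matrix has eigenvalues $\lambda_j$ with multiplicities $d_j$ [24], and every function of it has constant diagonal. So for these integers,
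$$\prod_{j=1}^3(\mathcal C-\lambda_j)=0,\qquad\big[(1-\kappa\mathcal C)^{-1}c(\cdot,\omega)\big](\omega)=\binom n2^{-1}\sum_j\frac{d_j\lambda_j}{1-\kappa\lambda_j}. \tag{29}$$
These are identities between rational functions, so they hold for our real $n$ as well.

The numbers $1-\kappa\lambda_j$ are bounded away from zero, so the first identity bounds $(1-\kappa\mathcal C)^{-1}$. Equation (28) then gives $N\mathcal M\le C+C\epsilon N\mathcal M$, and hence $N\mathcal M\le C$ for small $\epsilon$. Consequently both $N\nu(x_{01}^2)$ and $N\nu(x_{12}^2)$ equal the last expression in (29), up to $O(\epsilon)$.

Finally, $\Delta(R_\alpha)=\frac12\xi''(q_n)x_\alpha^2+O(|x_\alpha|^3)$ and $(n-1)+\binom{n-1}2=\binom n2$. So (21) becomes
$$\partial_t(\log Y-N\phi_t)=\frac12\sum_j\frac{d_j\,\xi''(q_n)\lambda_j}{1-t\xi''(q_n)\lambda_j}+O(\epsilon).$$
Integrate over $t$, use (25), and let $\epsilon\to0$. ∎

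*Proof of Theorem 2.* Return to $t=1$. Put $X_N=(\log Z_B-Nf)/\sqrt{\Lambda N}$ and $n=m+z/\sqrt{\Lambda N}$. For real $z$, Proposition 7 and (13) give
$$\mathbb E_{Q_m}e^{zX_N}=e^{-N(n-m)f}\,\frac{Y(n)}{Y(m)}\longrightarrow e^{z^2/2}.$$
Thus under $Q_m$ the variable $X_N$ converges to a standard Gaussian, and its exponential moments are bounded. For complex $z$, (9) gives
$$e^{-Nnf}\,\mathbb EZ^n=e^{-Nmf}\,Y(m)\;\mathbb E_{Q_m}\big[e^{zX_N}e^{-(1-n)U}\big]. \tag{30}$$
It remains to determine $U$. Fix $\eta>0$.

By Lemma 5 and (24), $Z_1/Z_B\to0$ in $Q_m$-probability. By Lemma 4, Jensen's inequality and (7), $\mathbb E_{Q_m}Z_0^m\le\sqrt2\,e^{Nmf}$. So $Z_0/Z_B\to0$ in probability on $\{X_N>\eta\}$, and $U\to\log2$ there.

On $\{X_N<-\eta\}$, either $U\ge\eta\sqrt{\Lambda N}/2$, or the event $E=\{F\le Nf-\eta\sqrt{\Lambda N}/2\}$ occurs. By (10) and Proposition 7,
$$\mathbb E_{Q_m}\big[e^{-(1-m)U};E\big]=\frac{\mathbb E[Z^m;E]}{Y(m)}\le Ce^{-m\eta\sqrt{\Lambda N}/2}.$$
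So $U\to\infty$ in probability on $\{X_N<-\eta\}$.

Since $\eta$ is arbitrary, $e^{-(1-n)U}-2^{m-1}1_{\{X_N>0\}}$ tends to zero in probability, locally uniformly in $z$. It is also bounded. Inserting this in (30) and using (3) proves (14). The statement about the zeros follows from Hurwitz's theorem. ∎

## 4. Summary

For zero-field Ising spin glasses with finitely many even interactions of order at least four, the replica zeros approach the real axis at the rate found in the REM whenever replica symmetry is broken. A disc of radius $\varrho$ about the finite-size transition point contains of order $N\varrho^2$ zeros, on every scale from $CN^{-1/2}$ to a small constant. This includes the FRSB phase below the Gardner temperature.

In the strictly 1RSB phase, the free energy of a cluster is asymptotically Gaussian under the weight defining $Y(m)$. The cluster contributes to $\mathbb EZ^n$ only when it outweighs the rest of the system. This truncation produces the function $\Phi$, and with it the angle $\pi/4$, its correction (4), and the absence of a branch at $3\pi/4$. The angle is obtained by letting $N\to\infty$ first and then $k\to\infty$.

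Several questions are not settled here. In the Gardner phase we have determined the distances of the zeros up to constants, but not their angle. The singularity at $m$ comes from the gap between $0$ and the rest of the Parisi measure, and our results do not describe further singularities associated with its continuous part. The proofs also leave out odd $p$, external fields and the SK model, where that gap is absent.
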